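\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bs}{\mathrm{bs}}
\newcommand{\out}{\mathrm{out}}

\title{Energy-Reliability Limits in Nanoscale Formulas\\ with Heterogeneous Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A formula of noisy gates can be made more reliable by giving its gates more energy or by repeating its subformulas. We study the least total energy over both choices. We assume bounded fan-in, a fixed output error probability below $1/2$, and a polynomial or stretched exponential energy-failure function under which an unpowered gate outputs a fair coin. Chatterjee and Varshney gave a superlinear lower bound when all gates share one operating point. We allow each gate its own operating point and obtain larger bounds for functions of high block sensitivity $b$. If a gate of energy $e$ fails with probability $\frac12(1+e)^{-\beta}$, formulas of \textsc{nand} and \textsc{nor} gates need energy $\Omega(b(\ln b)^{\kappa}\ln\ln b)$, where $\kappa=\ln 2/\ln\frac{2+2\beta}{2+\beta}$ exceeds both $1$ and the earlier exponent $1/\beta$. Formulas of arbitrary gates need $\Omega(b(\ln b)^\kappa)$. If the failure probability is $\frac12\exp(-ce^\beta)$ with $0<\beta\le1$, formulas of \textsc{nand} and \textsc{nor} gates need $\Omega(b\ln b\,(\ln\ln b)^{\min\{1,1/\beta-1\}})$. Explicit formulas and energy allocations for disjunction attain both \textsc{nand}/\textsc{nor} bounds up to constant factors.
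\end{abstract}

\section{Introduction}
Nanoscale devices become unreliable as their energy is lowered, and the relation between a gate's energy $e$ and its failure probability $\epsilon=\chi(e)$ is set by the technology. A designer who must meet a reliability target can raise the energy of selected gates, add redundancy in the manner of von Neumann \cite{VN}, or do both. A fundamental limit on energy should account for all such designs.

Chatterjee and Varshney \cite[Theorem 1]{CV} considered formulas of gates with at most $k$ inputs, all run at one operating point. For computing a function of $n$ inputs with error probability at most $\delta<\frac12$, they gave the energy bound
\begin{equation}
E\ge\frac nk\,\chi^{-1}\!\left(\frac{\ln k}{4\ln n}\ln\frac1{1-h_2(\delta)}\right),\label{eq:CV}
\end{equation}
where $h_2$ is the binary entropy. This has order $n(\ln n)^{1/\beta}$ when $\chi(e)=\frac12(1+e)^{-\beta}$, and order $n(\ln\ln n)^{1/\beta}$ when $\chi(e)=\frac12\exp(-ce^\beta)$. For heterogeneous operating points, their lower bound for symmetric trees is linear in $n$, and the accompanying energy allocation is a heuristic.

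For these two device families, a multiplexer attains the order of \eqref{eq:CV}, and with heterogeneous gates it needs only linear energy (Proposition~\ref{prop:mux}). An improvement in order must therefore use some property of the function besides its number of inputs. We use block sensitivity.

\subsection{Contributions}
All results concern the two device families above, with fixed $k$ and $\delta$. Formulas may read an input any number of times, and each gate has its own energy.

Our main result (Theorem~\ref{thm:main}) is that a \textsc{nand}/\textsc{nor} formula for a function of block sensitivity $b$ needs energy
\[
\Omega\big(b(\ln b)^\kappa(\ln\ln b)^\gamma\big),
\]
with the exponents given in \eqref{eq:expP} and \eqref{eq:expS}. For polynomial devices the bound holds for arbitrary gates once the last factor is dropped. When $b=\Omega(n)$, as for every nonconstant symmetric function, these bounds exceed \eqref{eq:CV} by an unbounded factor even though homogeneity is no longer assumed.

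The \textsc{nand}/\textsc{nor} bound is best possible in terms of $b$. We construct formulas and energy allocations for the $n$-input disjunction that match it up to a constant factor (Theorem~\ref{thm:upper}). In particular, for the spin device model $\chi(e)=\frac12\exp(-c\sqrt e)$, the least energy of a \textsc{nand}/\textsc{nor} formula for disjunction is $\Theta(n\ln n\ln\ln n)$.

The method also reaches functions whose block sensitivity is far below $n$. Every read-once function and every nonconstant transitive function of $n$ inputs needs energy $\Omega(n\ln n(\ln\ln n)^\gamma)$ in \textsc{nand}/\textsc{nor} formulas (Corollary~\ref{cor:classes}). So the linear lower bound of \cite{CV} for heterogeneous symmetric trees is not attainable for \textsc{nand} trees with distinct inputs.

\subsection{Related Work}
The bound \eqref{eq:CV} comes from the information propagation technique of Pippenger \cite{P88} and Evans and Schulman \cite{ES}, which follows one input at a time. A second line of work compares one input configuration with all of its sensitive neighbors, as we do. It shows that circuits with constant gate noise need $\Omega(s\ln s)$ gates for a function of sensitivity or block sensitivity $s$ \cite{DO,PST,RS,GG}. Antoniadis et al.\ \cite{ABNPS} derived energy bounds from this approach, and Barcelo et al.\ \cite{BNPS} studied the savings from heterogeneous supply voltages. Tan and Chuang \cite{TC} compared redundancy with better gates in the limit of small output error.

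For fixed $\delta$ and heterogeneous gates, we know of no earlier energy bound in terms of sensitivity that grows faster than $s\ln s$. The bounds in Theorem~\ref{thm:main} do so for every device considered except the pure exponential, where they recover that classical order. Unlike the classical bounds, they apply only to formulas.

Series-parallel error reduction goes back to Moore and Shannon \cite{MS}. Boppana \cite{Bop} and Dubiner and Zwick \cite{DZ} proved lower bounds for such amplification by induction on a function of the output probabilities, and our potential follows that idea. In their problem the cost is the number of copies of one random bit. Here many inputs share both the error budget and the cost of expensive gates, and this sharing determines $\kappa$.

\section{Models}
\subsection{Boolean Formulas}
A \emph{formula} is a finite rooted tree. Each leaf carries an input variable or a constant and is noiseless. Each internal node is a gate with at most $k$ children, $k\ge2$. Gate $v$ is assigned an energy $e_v>0$ that does not depend on the input. It flips its output with probability $\epsilon_v=\chi(e_v)$, independently of all other gates. The energy of the formula is $E=\sum_ve_v$. In a \emph{\textsc{nand}/\textsc{nor} formula} every gate is of one of these two types; this includes the gate model of \cite{CV}.

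\begin{definition}
A formula is \emph{$\delta$-reliable} for $F:\{0,1\}^n\to\{0,1\}$ if, on every configuration $x$, it outputs $F(x)$ with probability at least $1-\delta$.
\end{definition}

\begin{definition}[\cite{Nisan}]
A set of inputs is \emph{sensitive} at $x$ if flipping all of them changes $F(x)$. The \emph{block sensitivity} $\bs(F)$ is the largest number of disjoint sets that are sensitive at a common $x$. Allowing only singletons gives the \emph{sensitivity} $s(F)$.
\end{definition}

\subsection{Energy-Failure Functions}
We consider the two families in \cite{CV} and attach exponents $\kappa,\gamma$ to each. Type (P), the polynomial family, has $\beta>0$ and
\begin{equation}
\chi(e)=\tfrac12(1+e)^{-\beta},\qquad \rho=\frac{2+2\beta}{2+\beta},\qquad\kappa=\frac{\ln2}{\ln\rho},\qquad\gamma=1.\label{eq:expP}
\end{equation}
Since $1<\rho<2$ and $\ln\rho<\beta/2$, we have $\kappa>\max\{1,1/\beta\}$. Type (S), the stretched exponential family, has $c>0$, $0<\beta\le1$ and
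\begin{equation}
\chi(e)=\tfrac12\exp(-ce^\beta),\qquad\kappa=1,\qquad\gamma=\min\{1,1/\beta-1\}.\label{eq:expS}
\end{equation}
The prefactor $\frac12$ says that an unpowered gate outputs a fair coin. Some such assumption is needed: with a small enough prefactor, redundancy would give reliable computation at arbitrarily small energy.

We write $\psi=\chi^{-1}$ and $\xi_v=1-2\epsilon_v$. Throughout, $k$, $\chi$ and $\delta\in(0,\frac12)$ are fixed. Implied constants, and the symbol $C$, depend only on them.

\section{Preliminaries}
\subsection{Variance Flow}
Fix a configuration $x$. For a node $v$, let $P_v$ be the probability that it outputs $1$ on $x$, and let $V_v=P_v(1-P_v)$. Thus $V_v=0$ at leaves and $V_v>0$ at gates.

Consider a gate with truth table $g$, and let $G$ be the multilinear extension of $g$. For a nonempty set $B$ of children, let $I_B$ be the absolute value of the mixed partial derivative $\partial_BG$ at the point $(P_u)$. We write $I_u$ for $I_{\{u\}}$ and note that $I_u\le1$.

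\begin{lemma}\label{lem:var}
At every gate, $V_v=\sum_u\xi_v^2I_u^2V_u+N_v$, where the sum is over children and
\[
N_v=\epsilon_v(1-\epsilon_v)+\xi_v^2\sum_{|B|\ge2}I_B^2\prod_{u\in B}V_u\ \ge\ \epsilon_v/2 .
\]
\end{lemma}
\begin{IEEEproof}
The outputs $X_u$ of the children are independent, so the standard expansion $g=\sum_B\partial_BG\prod_{u\in B}(X_u-P_u)$ is orthogonal \cite[Ch.~8]{OD}. Hence $\mathrm{Var}(g)=\sum_{B\neq\emptyset}I_B^2\prod_{u\in B}V_u$. Also $V_v=\epsilon_v(1-\epsilon_v)+\xi_v^2\,\mathrm{Var}(g)$.
\end{IEEEproof}

Now fix a set of inputs, and call the leaves that carry them \emph{marked}. Put $\pi_v=1$ at marked leaves, $\pi_v=0$ at other leaves, and at gates put
\begin{equation}
\pi_v=\sum_u\frac{\xi_v^2I_u^2V_u+N_v/k}{V_v}\,\pi_u .\label{eq:flow}
\end{equation}
One may read $\pi_v$ as the share of the variance at $v$ allotted to the marked inputs. The coefficients in \eqref{eq:flow} sum to at most $1$ and do not depend on the marking. For disjoint sets of inputs indexed by $i$, induction therefore gives
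\begin{equation}
\sum_i\pi_v^{(i)}\le1\qquad\text{at every node }v.\label{eq:kraft}
\end{equation}

\subsection{A Potential Function}
Let $T_0$ be a sufficiently large constant, depending on $k$ and $\chi$. In particular $T_0\ge\exp(16)$ and $\theta:=2\kappa/T_0\le\frac18$. For $T\ge T_0$ define
\[
\varphi(T)=T^\kappa+T^{\kappa-1/2}\quad\text{for type (P)},\qquad\varphi(T)=T\quad\text{for type (S)},
\]
and put $\varphi(T)=\varphi(T_0)$ for $T<T_0$. Since $\ln\varphi$ has slope at most $\kappa/T_0$, for $0<a\le1$ we have
\begin{equation}
T'\le T+2\ln(1/a)\quad\Longrightarrow\quad\varphi(T')\le a^{-\theta}\varphi(T).\label{eq:slow}
\end{equation}

On the cone $y\ge\exp(16)f>0$, let $H(y,f)=y(\ln(y/f))^\gamma$. This function is increasing in $y$, nonincreasing in $f$, and homogeneous of degree one. It is convex, being the perspective of $z(\ln z)^\gamma$, and hence subadditive. If $T'\le T+2\ln(1/a)$ and $f,f'\in(0,1]$ satisfy $f'\ge af$, then
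\begin{equation}
a\,H(\varphi(T'),f')\le a^{1/2}H(\varphi(T),f).\label{eq:absorb}
\end{equation}
Indeed, let $L=\ln(\varphi(T)/f)\ge16$. By \eqref{eq:slow}, $\ln(\varphi(T')/f')\le L+2\ln(1/a)\le La^{-1/8}$, and $1-\theta-\frac18\ge\frac12$.

\begin{definition}
Suppose the mean of a bit changes from $P$ to $P'$, both in $(0,1)$. Its \emph{signal} is $d=|P'-P|$. Its \emph{miss probability} is $f=1-P'$ if $P'\ge P$, and $f=P'$ otherwise. Its \emph{potential at level $T$} is
\[
U(P,P',T)=d\,H(\varphi(T),f).
\]
\end{definition}
Complementing the bit does not change its potential.

\subsection{Gates of Very Low Energy}
A formula may contain many gates of negligible energy, but such gates pass almost no signal. Let $\omega_v$ be the product of $\xi_a^{1/2}$ over the gates $a$ on the path from $v$ to the output, both ends included.

\begin{lemma}\label{lem:cheap}
$\sum_v\omega_v(1+e_v)\le C(1+E)$, where the sum is over gates.
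\end{lemma}
\begin{IEEEproof}
A gate with $\xi_v^{1/2}>1/(2k)$ has energy at least a constant $e_0>0$, so there are at most $E/e_0$ of them. At any other gate, $\omega_v$ is at most $1/(2k)$ times the value at its parent, taken to be $1$ for the output gate. Thus $W=\sum_v\omega_v$ satisfies $W\le E/e_0+(1+kW)/(2k)$, so $W\le2E/e_0+1$. Finally $\sum_v\omega_ve_v\le E$.
\end{IEEEproof}

\section{Boolean Tree Circuits from Heterogeneous Gates}
We show that a gate can raise the potential only by spending energy, and that the potential at the output must be large for many sensitive sets at once.

\subsection{Propagation Through One Gate}
Consider a noiseless gate $g$ on at most $k$ independent bits with means $P_u\in(0,1)$, and put $t_u=\ln(1/V_u)$. Suppose that numbers $h_u\ge T_0$ are given, and let $T_u=h_u+t_u$ and $h=\min_uh_u$. We call a pair of reals $(T,t)$ \emph{admissible} if the following conditions hold, with $\ln(1/0)=\infty$.
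\begin{align*}
\text{C1.}&\quad T\le T_u+2\ln(1/I_u)\ \text{ for every }u.\\
\text{C2.}&\quad T\le h+t+\ln k.\\
\text{C3.}&\quad t\le\textstyle\sum_{u\in B}t_u+2\ln(1/I_B)\ \text{ whenever }|B|\ge2.\\
\text{C4.}&\quad t\le\beta h+K\ln h,\ \text{ where }K=\beta(\kappa+1)+2\quad\text{(required for type (P) only).}
\end{align*}

\begin{lemma}\label{lem:linear}
Let $(T,t)$ be admissible. For type (P), let $g$ and the numbers $P'_u\in[0,1]$ be arbitrary. For type (S), let $g$ be a conjunction and let all $P'_u=1$. Then
\begin{equation}
\varphi(T)\,|G(P')-G(P)|\le\sum_u\varphi(T_u)\,|P'_u-P_u|.\label{eq:linear}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The proof is in the Appendix.
\end{IEEEproof}

The critical case for type (P) is the conjunction of two bits that are rarely $1$, with $h_1=h_2=h$ and $t_1=t_2=\beta h/2$. The level then rises from $(1+\beta/2)h$ to about $(1+\beta)h$. This is a factor $\rho$ for the price of two subformulas, which explains the equation $\rho^\kappa=2$.

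For conjunctions, the inequality extends to the full potential.

\begin{lemma}\label{lem:and}
If $g$ is a conjunction, $(T,t)$ is admissible, and all $P'_u\in(0,1)$, then
\[
U(G(P),G(P'),T)\le\sum_uU(P_u,P'_u,T_u).
\]
\end{lemma}
\begin{IEEEproof}
Write $d,f,U$ for the output quantities and $d_u,f_u,U_u$ for those of bit $u$. Assume $d>0$. If some $P'_u$ moves in the direction opposite to the output, reset it to $P_u$. This increases $d$, decreases $f$, and decreases the right side. So we may assume that all changes have the same direction. Note that $I_B=\prod_{w\notin B}P_w$.

\emph{Decreasing means.} Write $P'_u=P_u\exp(-m_u)$ with $m_u\ge0$. Let $L=\ln(\varphi(T)/G(P))\ge16$ and $Y(m)=(L+m)^\gamma$. The function $Z(m)=(1-\exp(-m))Y(m)$ vanishes at $0$. It is concave on $[0,\infty)$, because
\[
Z''=\exp(-m)(2Y'-Y)+(1-\exp(-m))Y'',\qquad Y'\le Y/L,\qquad Y''\le0 .
\]
Hence $Z$ is subadditive, and
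\[
U=G(P)\varphi(T)Z\Big(\sum_um_u\Big)\le\sum_uG(P)\varphi(T)Z(m_u)=\sum_{u:\,d_u>0}d_uI_u\,H(\varphi(T),I_uf_u).
\]
By C1 and \eqref{eq:absorb} with $a=I_u$, the term for $u$ is at most $U_u$.

\emph{Increasing means.} Let $S$ be a nonempty set of bits. The conjunction of the bits in $S$ has derivatives $I_B/I_S$ for $B\subseteq S$. Subtracting $2\ln(1/I_S)$ from both $T$ and $t$ therefore gives an admissible pair for it, since restricting to $S$ cannot decrease $h$. Lemma~\ref{lem:linear} with all new means equal to $1$, together with \eqref{eq:slow}, gives
\begin{equation}
\varphi(T)\,I_S\Big(1-\prod_{u\in S}P_u\Big)\le I_S^{1/2}\sum_{u\in S}\varphi(T_u)(1-P_u).\label{eq:S}
\end{equation}
For $S=\emptyset$ we set $I_\emptyset=G(P)$, and both sides vanish.

Choose $S$ at random, including each $u$ independently with probability $d_u/(1-P_u)$. Then $\mathbb E[I_S]=G(P')$, so the left side of \eqref{eq:S} has mean $\varphi(T)d$. Also $\mathbb E[I_S\mid u\in S]=J_u$, where $J_u=\prod_{w\ne u}P'_w$. Jensen's inequality gives
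\[
d\,\varphi(T)\le\sum_ud_u\varphi(T_u)J_u^{1/2}.
\]
Next, $d\ge d_uJ_u$ for every $u$. Moreover $f\ge\sum_uf_uJ_u$, since this sum is the probability under $P'$ that exactly one bit is $0$. Thus $df\ge\sum_ud_uf_uJ_u^2$. By homogeneity, monotonicity and subadditivity of $H$,
\[
U=H(d\varphi(T),df)\le\sum_{u:\,d_u>0}d_u\,H\big(\varphi(T_u)J_u^{1/2},f_uJ_u^2\big).
\]
With $L_u=\ln(\varphi(T_u)/f_u)\ge16$, the term for $u$ equals $U_uJ_u^{1/2}\big(1+\frac{3}{2L_u}\ln\frac1{J_u}\big)^\gamma$, which is at most $U_u$.
\end{IEEEproof}

\subsection{Minimum Energy Requirement}
Return to a formula with a configuration $x$ and a marked set of inputs. Let $P'_v$ be the mean of node $v$ after the marked inputs are flipped. When $\pi_v>0$, put $h_v=T_0+\ln(1/\pi_v)$, and if $v$ is a gate put
\[
T_v=h_v+\ln(1/V_v),\qquad U_v=U(P_v,P'_v,T_v).
\]
A gate with $\pi_v=0$ has no marked leaf below it, so $P'_v=P_v$, and we put $U_v=0$.

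\begin{lemma}\label{lem:pay}
In a \textsc{nand}/\textsc{nor} formula, the output gate satisfies
\begin{equation}
U_{\out}\le C\sum_v\omega_v(1+e_v)\,\Pi_v .\label{eq:pay}
\end{equation}
Here $\Pi_v$ is the sum of $\pi_u$ over all children of $v$ for type (P), and over the children that are leaves for type (S). For type (P), \eqref{eq:pay} also holds for arbitrary gates if $\gamma$ is replaced by $0$ in the potential.
\end{lemma}
\begin{IEEEproof}
By induction on the tree, it suffices to show that every gate satisfies
\begin{equation}
U_v\le\xi_v^{1/2}\Big(C(1+e_v)\Pi_v+\sum_{\text{gate children }u}U_u\Big).\label{eq:rec}
\end{equation}
Assume $U_v>0$, and let $h$ be the least $h_u$ over children with $\pi_u>0$. For each such child, \eqref{eq:flow} gives
\begin{equation}
\pi_vV_v\ge\xi_v^2I_u^2V_u\pi_u,\qquad\pi_vV_v\ge N_v\pi_u/k.\label{eq:two}
\end{equation}
In particular $T_v\le h+\ln(2k/\epsilon_v)$. The signal at $v$ is at most $\xi_v$ and the miss probability is at least $\epsilon_v$, so
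\begin{equation}
U_v\le C\xi_v\big(h+\ln(1/\epsilon_v)\big)^{\kappa+\gamma}.\label{eq:crude}
\end{equation}

\emph{Case 1: some child is a marked leaf.} Then $h=T_0$ and $\Pi_v\ge1$. For type (P), $\ln(1/\epsilon_v)=\ln2+\beta\ln(1+e_v)$. For type (S), $\ln(1/\epsilon_v)=\ln2+ce_v^\beta$ and $\beta(\kappa+\gamma)\le1$. In both cases \eqref{eq:crude} gives $U_v\le C\xi_v(1+e_v)$, and \eqref{eq:rec} follows.

\emph{Case 2: the type is (P) and $z>h^{\kappa+1}$, where $z=(1+e_v)\max_u\pi_u$.} By the definition of $z$, $\ln(1+e_v)\le h+\ln z$. So \eqref{eq:crude} gives $U_v\le C\xi_v(h+\ln z)^{\kappa+1}\le C\xi_vz$, and \eqref{eq:rec} follows.

\emph{Case 3: neither of the above.} The leaf children of $v$ keep their values when the marked inputs are flipped. Substitute these values into $g$, leaving a function of the gate children. For a gate child with $\pi_u=0$, choose a finite $h_u\ge\max\{h,T_v\}$; its signal is zero, so its potential is still zero. Set
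\[
T=T_v-2\ln(1/\xi_v),\qquad t=\ln(1/N_v)-2\ln(1/\xi_v).
\]
Conditions C1 and C2 follow from \eqref{eq:two} and the choice just made, and C3 follows from Lemma~\ref{lem:var}. For type (P) we have $z\le h^{\kappa+1}$, so
\[
t\le\ln4+\beta\ln(1+e_v)\le\ln4+\beta h+\beta(\kappa+1)\ln h,
\]
which gives C4. Thus $(T,t)$ is admissible.

A nonconstant restriction of a \textsc{nand} or \textsc{nor} gate is a conjunction up to complementing its inputs or output. Complementation affects neither admissibility nor potentials. So Lemma~\ref{lem:and} bounds the level-$T$ potential of the noiseless output by $\sum_uU_u$. For arbitrary gates and $\gamma=0$, Lemma~\ref{lem:linear} gives the same bound. The gate noise multiplies the signal by $\xi_v$ and changes the miss probability from $f$ to $\epsilon_v+\xi_vf\ge\xi_vf$. Now \eqref{eq:absorb} with $a=\xi_v$ gives $U_v\le\xi_v^{1/2}\sum_uU_u$.
\end{IEEEproof}

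\begin{theorem}\label{thm:main}
Fix $k\ge2$, $\delta\in(0,\frac12)$, and $\chi$ of type (P) or (S). There are constants $c_1>0$ and $b_0$ with the following property. Let $F$ have block sensitivity $b\ge b_0$, and consider any $\delta$-reliable formula for $F$ with fan-in at most $k$ and any gate energies.
\begin{enumerate}
\item[(a)] If it is a \textsc{nand}/\textsc{nor} formula, then $E\ge c_1\,b(\ln b)^\kappa(\ln\ln b)^\gamma$.
\item[(b)] If $\chi$ is of type (P), then $E\ge c_1\,b(\ln b)^\kappa$, whatever the gates are.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Choose $x$ with $b$ disjoint sensitive sets, and mark each in turn. For every set $i$ the output signal is at least $1-2\delta$. By \eqref{eq:kraft}, at least $b/2$ of the sets have $\pi^{(i)}_{\out}\le2/b$. For these, $T^{(i)}_{\out}\ge\ln b$, and hence
\begin{equation}
U^{(i)}_{\out}\ge(1-2\delta)(\ln b)^\kappa(\ln\ln b)^\gamma.\label{eq:root}
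\end{equation}
Again by \eqref{eq:kraft}, $\sum_i\Pi^{(i)}_v\le k$ at every gate. Summing \eqref{eq:pay} over $i$ and using Lemma~\ref{lem:cheap} gives $\sum_iU^{(i)}_{\out}\le C(1+E)$. This proves (a) for large $b$. The same argument with $\gamma$ replaced by $0$ proves (b).
\end{IEEEproof}

\subsection{Computation Energy per Input Bit}
For type (S), the right side of \eqref{eq:pay} does not depend on $x$. We may therefore use different configurations for different inputs. Let $s^*(F)$ be the largest $s$ such that every set of at least $n/2$ inputs contains $s$ inputs that are individually sensitive at a common configuration.

\begin{theorem}\label{thm:perbit}
Fix $k\ge2$, $\delta\in(0,\frac12)$, and $\chi$ of type (P) or (S). If $s^*=s^*(F)$ is sufficiently large, every $\delta$-reliable \textsc{nand}/\textsc{nor} formula for $F$ with fan-in at most $k$ has energy $\Omega(n\ln s^*(\ln\ln s^*)^\gamma)$.
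\end{theorem}
\begin{IEEEproof}
Since $(1+e)^{-\beta}\ge\exp(-\beta\sqrt e)$, a type (P) gate can be replaced by a type (S) gate with exponent $\frac12$, the same failure probability, and no more energy. Both have $\gamma=1$, so it suffices to treat type (S).

For an input $j$, let $Q_j$ be the sum of $\omega_v(1+e_v)$ over the leaves carrying $j$, where $v$ is the parent of the leaf. Lemma~\ref{lem:cheap} gives $\sum_jQ_j\le C(1+E)$, so at least $n/2$ inputs have $Q_j\le2C(1+E)/n$. Among them choose $s^*$ that are sensitive at a common $x$. By \eqref{eq:kraft}, one of these has $\pi^{(j)}_{\out}\le1/s^*$. For this input, \eqref{eq:pay} and the argument for \eqref{eq:root} give $(1-2\delta)\ln s^*(\ln\ln s^*)^\gamma\le CQ_j$.
\end{IEEEproof}

A function is \emph{read-once} if it has a noiseless formula of \textsc{and}, \textsc{or} and \textsc{not} gates, without constants, in which each input occurs exactly once. It is \emph{transitive} if it is invariant under a transitive group of permutations of its inputs.

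\begin{corollary}\label{cor:classes}
For $k,\delta,\chi$ as in Theorem~\ref{thm:perbit}, every $\delta$-reliable \textsc{nand}/\textsc{nor} formula for a read-once function, or a nonconstant transitive function, of $n$ inputs has energy $\Omega(n\ln n(\ln\ln n)^\gamma)$.
\end{corollary}
\begin{IEEEproof}
We show that $s^*\ge n^{\Omega(1)}$. Fix a set $A$ of at least $n/2$ inputs.

For a subformula of a read-once formula, let $a_0$ and $a_1$ be the largest numbers of sensitive inputs from $A$ at configurations with value $0$ and $1$. Negation swaps these numbers. At a conjunction of subformulas $u$ we have $a_1=\sum_ua_1^{(u)}$ and $a_0\ge\max_ua_0^{(u)}$, and disjunction is dual. By induction, $a_0a_1$ is at least the number of inputs from $A$ in the subformula. Hence $s^*\ge\sqrt{n/2}$.

For a transitive function, apply a uniformly random element of the group to a configuration of maximum sensitivity. In expectation at least $s(F)/2$ of the sensitive inputs land in $A$, so $s^*\ge s(F)/2$. Sun \cite{Sun} proved that $\bs(F)=\Omega(n^{1/3})$ for nonconstant transitive $F$, and Huang \cite{Huang} proved that $\bs(F)\le2s(F)^4$ for all $F$. Hence $s^*=\Omega(n^{1/12})$.
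\end{IEEEproof}

\section{Order-Optimal Energy Allocation}
We now match Theorem~\ref{thm:main}(a) for disjunction, whose block sensitivity is $n$. The constructions alternate computation with error reduction, as in \cite{VN,MS}. They use a very reliable gate only where enough inputs share its cost.

\subsection{One Stage}
A two-input conjunction or disjunction can be built, with constants, from at most three two-input \textsc{nand} gates that read each argument once. The same holds for \textsc{nor}. We call this a \emph{unit of error $\alpha$} when each of its gates has energy $\psi(\alpha/3)$.

A \emph{block} $(m,q,f,R)$ is a formula for the disjunction of $m$ inputs with energy at most $mR$. It errs with probability at most $q$ on the zero configuration and at most $f$ on every other configuration.

\begin{lemma}\label{lem:stage}
Given a block $(m,q,f,R)$, an integer $M\ge1$, a number $\nu\in\{1,2\}$, and $\alpha,\alpha'\in(0,1)$, there is a block $(Mm,q',f',R')$ with
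\[
q'=4M^2(q+\alpha)^2+\alpha',\qquad f'=2f^\nu+4M\alpha+\alpha',\qquad
R'=2\nu R+\frac{12\psi(\alpha/3)}{m}+\frac{3\psi(\alpha'/3)}{Mm}.
\]
\end{lemma}
\begin{IEEEproof}
Split the inputs into $M$ groups and place $\nu$ copies of the block on each. Join all copies by fewer than $2M$ disjunction units of error $\alpha$. By the union bound and independence of the copies, the result errs with probability at most $2M(q+\alpha)$ on the zero configuration and at most $f^\nu+2M\alpha$ otherwise. Join two copies of this result by a conjunction unit of error $\alpha'$.
\end{IEEEproof}

\subsection{Minimum Energy for Device Technologies}
\begin{theorem}\label{thm:upper}
Fix $k\ge2$, $\delta\in(0,\frac12)$, and $\chi$ of type (P) or (S). The infimum of the energy over $\delta$-reliable \textsc{nand}/\textsc{nor} formulas of fan-in at most $k$ for the disjunction of $n$ inputs is
\[
\Theta\big(n(\ln n)^\kappa(\ln\ln n)^\gamma\big).
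\]
This order is attained with two-input gates of either single type.
\end{theorem}
\begin{IEEEproof}
The lower bound is Theorem~\ref{thm:main}(a). In the constructions, $n$ is large and surplus inputs are tied to $0$.

\emph{1) Polynomial energy-failure function.} Let $m_0$ be a large constant, and define
\[
M_j=\big\lfloor(m_j^\beta/32)^{1/(2+\beta)}\big\rfloor,\qquad m_{j+1}=M_jm_j,\qquad q_j=m_j^{-\beta},\qquad\ell_j=\ln m_j .
\]
Then $16M_j^2q_j^2\le q_{j+1}/2$. Also $\rho\ell_j-O(1)\le\ell_{j+1}\le\rho\ell_j$, where the $O(1)$ term depends only on $\beta$. So $\ell_j\ge\rho^j\ell_0/2$ when $m_0$ is large. Let $J$ be the last index with $m_J\le n$. Then $J=O(\ln\ln n)$ and $2^J=\rho^{\kappa J}=O((\ln n)^\kappa)$.

We use $\nu=2$ only when the miss probability calls for it. Put $a_j=\min\{\beta\ell_j/4,\ \beta\ell_0/4+J\}$ and $y_0=a_0$, and let
\[
\nu_j=\begin{cases}2,&y_j\le a_j,\\1,&y_j>a_j,\end{cases}\qquad y_{j+1}=\nu_jy_j-\ln4 .
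\]
We claim that $a_j/4\le y_j\le2a_j$ for all $j$. Note that $a_j\le a_{j+1}\le\rho a_j$. If the claim holds at $j$, then $\nu_jy_j\le2a_j$, so $y_{j+1}\le2a_{j+1}$. Also $y_{j+1}\ge a_j/2-\ln4\ge\rho a_j/4\ge a_{j+1}/4$, because $\rho<2$ and $a_0$ is large. This proves the claim.

Next we build blocks $(m_j,q_j,\exp(-y_j),R_j)$. For $j=0$, a tree of sufficiently reliable disjunction units works with constant $R_0$. For the step, apply Lemma~\ref{lem:stage} with $M=M_j$, $\nu=\nu_j$, $\alpha=q_j$ and $\alpha'=q_{j+1}/2$. It gives $q'\le q_{j+1}$. Since $\sqrt{q_{j+1}}\le\exp(-2a_j)\le\exp(-\nu_jy_j)$, it also gives
\[
f'\le2\exp(-\nu_jy_j)+2\sqrt{q_{j+1}}\le\exp(-y_{j+1}).
\]
As $\psi(\alpha/3)=O(m_j)$ and $\psi(\alpha'/3)=O(m_{j+1})$, we get $R_{j+1}\le2\nu_jR_j+O(1)$. Hence $R_J=O(2^J\prod_{j<J}\nu_j)$. The claim gives
\[
\sum_{j<J}\frac1{y_j}\le\sum_{j<J}\Big(\frac{16}{\beta\ell_j}+\frac4J\Big)=O(1),
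\]
and therefore
\[
\prod_{j<J}\nu_j=\frac{y_J}{y_0}\prod_{j<J}\Big(1-\frac{\ln4}{\nu_jy_j}\Big)^{-1}=O(J).
\]
Thus $R_J=O((\ln n)^\kappa\ln\ln n)$.

Finally, join $\lceil n/m_J\rceil\le M_J$ such blocks by disjunction units of error $q_J$. The energy is at most $2n(R_J+O(1))$. The error probability is at most $\exp(-y_J)+2M_Jq_J\le\exp(-a_0/4)+\sqrt{q_0}$, which is below $\delta$ for large $m_0$.

\emph{2) Stretched exponential energy-failure function.} Let $y=(6+2/\beta)\ln\ln n$. We first find a block with both errors at most $\exp(-y)$ such that
\begin{equation}
m\le y^{O(1)},\qquad R+y^{1/\beta}/m=O(y^{1+\gamma}).\label{eq:seed}
\end{equation}
If $\beta\ge\frac12$, then $1+\gamma=1/\beta$, and a single input with no gates will do. If $\beta<\frac12$, put $M=2^{\lceil1/\beta\rceil}$ and $\eta_j=\exp(-2^j)/(17M^2)$. Start from a single input, and at step $j=0,1,\ldots$ apply Lemma~\ref{lem:stage} with $\nu=2$ and $\alpha=\alpha'=\eta_j^2$. Since $17M^2\eta_j^2=\eta_{j+1}$, block $j$ has $M^j$ inputs and both errors at most $\eta_j$. Since $\psi(\eta_j^2/3)=O(2^{j/\beta})=O(M^j)$, we have $R_{j+1}\le4R_j+O(1)$, so $R_j=O(4^j)$. The first $j$ with $2^j\ge y$ gives \eqref{eq:seed}.

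Join $\lceil\exp(y/2)\rceil$ of these blocks, on disjoint inputs, by disjunction units of error $\exp(-y)$. Each unit has energy $O(y^{1/\beta})$, so by \eqref{eq:seed} the new block has energy $O(y^{1+\gamma})$ per input. It has $m'$ inputs, where $(\ln n)^{1/\beta}\le m'\le(\ln n)^{O(1)}$. Both of its errors are at most
\[
\eta=4\exp(-y/2)\le\min\{\exp(-y/3),\,4(\ln n)^{-3}\}.
\]

Now split the $n$ inputs into $\lceil n/m'\rceil$ groups. On each group take the conjunction of $r=\lceil6(\ln n)/y\rceil$ copies of the new block, and then take the disjunction over groups. Use units of error $n^{-3}$ in both steps. Since $\eta^r\le n^{-2}$, the error probability is at most $n\eta^r+r\eta+nr\cdot n^{-3}=o(1)$. The energy is
\[
O\big(nry^{1+\gamma}\big)+O\big(r(n/m')(\ln n)^{1/\beta}\big)=O\big(n\ln n(\ln\ln n)^\gamma\big).
\]
\end{IEEEproof}

\subsection{Functions of Low Sensitivity}
The following example shows why the lower bounds must depend on the function. That multiplexers tolerate noise cheaply is an idea from \cite{P85}.

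\begin{proposition}\label{prop:mux}
Let $\chi$ be of type (P) or (S), and let $n=2^{D+1}-1$ be large. Some function that depends on all $n$ inputs has $\delta$-reliable two-input \textsc{nand} formulas of energy $O(n\psi(1/\ln n))$ with homogeneous gates, and of energy $O(n)$ with heterogeneous gates.
\end{proposition}
\begin{IEEEproof}
Take a complete binary tree of depth $D$ with a separate input at every node. Each leaf outputs its input. Each internal node uses its input to select the output of one child, which takes a constant number of gates and reads each child once. The result is correct unless a gate fails in one of the $D$ nodes on the selected path. So a common failure probability $\delta/(CD)$ suffices, which gives the first bound. So does failure probability $\delta/(Cj^2)$ at height $j$, and this costs $O\big(\sum_jn2^{-j}\psi(\delta/(Cj^2))\big)=O(n)$.
\end{IEEEproof}

\section{Numerical Examples and Practical Insights}
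Table~\ref{tab:cmp} compares the order of \eqref{eq:CV} with the exact order for disjunction. The last column is also a lower bound for \textsc{nand}/\textsc{nor} formulas computing any function with $\bs(F)=\Omega(n)$. The constants in our proofs are not optimized, so the comparison concerns growth rates only.

\begin{table}[ht]
\centering
\caption{Order of energy per input bit (values of $\kappa$ rounded)}
\label{tab:cmp}
\begin{tabular}{lcc}
\hline
Device & Bound \eqref{eq:CV}, homogeneous & Theorem~\ref{thm:upper}, heterogeneous\\
\hline
(S), $\beta=1$ & $\ln\ln n$ & $\ln n$\\
(S), $\beta=1/2$ & $(\ln\ln n)^2$ & $\ln n\,\ln\ln n$\\
(P), $\beta=2$ & $(\ln n)^{1/2}$ & $(\ln n)^{1.71}\ln\ln n$\\
(P), $\beta=1$ & $\ln n$ & $(\ln n)^{2.41}\ln\ln n$\\
(P), $\beta=1/2$ & $(\ln n)^2$ & $(\ln n)^{3.80}\ln\ln n$\\
\hline
\end{tabular}
\end{table}

For disjunction with polynomial devices, the construction gives a design rule that is optimal in order. A gate that merges blocks of $m$ inputs should receive energy proportional to $m$. Two copies of the computation should be checked against each other whenever the number of inputs has grown from $m$ to about $m^\rho$.

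\section{Conclusion and Future Work}
For polynomial and stretched exponential devices, we found the best possible energy lower bound in terms of block sensitivity for \textsc{nand}/\textsc{nor} formulas with freely chosen gate energies, up to constant factors. For polynomial devices and arbitrary gates of bounded fan-in, the exponent $\kappa$ is still optimal, but a factor $\ln\ln n$ separates our bounds for disjunction. The exact energy of other functions, such as parity, is not determined here. Our proofs use the independence of the inputs to a gate, so they do not cover circuits with fan-out or neural networks.

\appendix
Throughout the Appendix, $d_u=|P'_u-P_u|$, and implied constants do not depend on $T_0$. We begin with a bound that holds for every gate.

\begin{lemma}\label{lem:mix}
Let $G$ be the multilinear extension of a Boolean function of $r\le k$ bits. Let $P,P'\in[0,1]^r$, $I_u=|\partial_uG(P)|$, and $0\le\lambda\le1/(k^2+1)$. Then
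\[
|G(P')-G(P)|\le\sum_u(1-\lambda+\lambda I_u)\,d_u .
\]
\end{lemma}
\begin{IEEEproof}
Let $d_1,d_2$ be the two largest changes, with $d_2=0$ if $r=1$. Coupling the bits independently gives
\[
|G(P')-G(P)|\le1-\prod_u(1-d_u)\le\sum_ud_u-d_1d_2 .
\]
The mixed second derivatives of $G$ are at most $2$ in absolute value, so changing one coordinate at a time gives
\[
|G(P')-G(P)|\le\sum_uI_ud_u+k^2d_1d_2 .
\]
Average the two bounds with weights $1-\lambda$ and $\lambda$.
\end{IEEEproof}

If $T\le T_0$, then $\varphi(T)\le\varphi(T_u)$ for all $u$, and Lemma~\ref{lem:linear} follows from Lemma~\ref{lem:mix} with $\lambda=0$. So both proofs below assume $T>T_0$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:linear} for type (P)]
Put $w_u=\varphi(T_u)/\varphi(T)$. We must show that $|G(P')-G(P)|\le\sum_uw_ud_u$. The left side minus the right side is convex in $P'_u$ on each of $[0,P_u]$ and $[P_u,1]$. We may therefore assume that every $P'_u\in\{0,P_u,1\}$. Then $V_u=d_u(1-d_u)$ whenever $d_u\ne0$.

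Since $\varphi(z)/z^\kappa$ decreases, $w_u\ge\min\{1,T_u/T\}^\kappa$. For large $T_0$, C2 and C4 give $T\le(2+\beta)h$. Hence
\[
w_u\ge w_*:=(2+\beta)^{-\kappa}\qquad\text{for all }u.
\]
Let $\lambda=\min\{1/(k^2+1),\,w_*/(4k)\}$ and $\sigma=\lambda/(2\kappa)$, and take $T_0$ so large that $2\theta\le\lambda$. Call $u$ \emph{strong} if $w_u\ge1-\lambda+\lambda I_u$, and \emph{weak} otherwise. If all bits are strong, Lemma~\ref{lem:mix} finishes the proof. So assume that some bit is weak.

If $I_u\ge\frac12$, then C1 and \eqref{eq:slow} give $w_u\ge I_u^\theta\ge1-2\theta(1-I_u)$, so $u$ is strong. A weak bit therefore has $w_u<1-\lambda/2\le(1-\sigma)^\kappa$. Using C1 once more,
\begin{equation}
T_u\le(1-\sigma)T,\qquad I_u\le\exp(-\sigma T/2)\qquad\text{for weak }u.\label{eq:weak}
\end{equation}
In particular $h\le(1-\sigma)T$. Let $A$ be the set of weak bits with $d_u\ge1-1/T$, and let $t_A=\sum_{u\in A}t_u$.

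\emph{Case 1: $t_A\ge t-(k+2)\ln T$.} Put $\tau=\min\{t_A,\beta h\}$. By C2 and C4,
\[
T\le h+\tau+O(\ln T).
\]
If $|A|\le1$, then \eqref{eq:weak} gives $h+\tau\le(1-\sigma)T$, which is impossible for large $T_0$. So $r=|A|\ge2$.

The function $z\mapsto\ln\frac{(1+\beta)\exp(z)}{\exp(z)+\beta}$ is concave, vanishes at $0$, and equals $\ln\rho$ at $\ln2$. Its value at $\ln r$ is therefore at most $(\ln r)/\kappa$. As $\tau\le\beta h$, this gives
\[
\frac{h+\tau}{h+\tau/r}\le\frac{(1+\beta)r}{r+\beta}\le r^{1/\kappa}.
\]
By convexity of $z^\kappa$,
\[
\sum_{u\in A}T_u^\kappa\ge r(h+\tau/r)^\kappa\ge(h+\tau)^\kappa\ge T^\kappa\big(1-O(T^{-1}\ln T)\big).
\]
By \eqref{eq:weak}, $T_u^{-1/2}\ge(1+\sigma/2)T^{-1/2}$ for $u\in A$. Hence, for large $T_0$,
\[
\sum_{u\in A}w_ud_u\ge\big(1-O(T^{-1}\ln T)\big)\,\frac{1+(1+\sigma/2)T^{-1/2}}{1+T^{-1/2}}\ge1\ge|G(P')-G(P)|.
\]

\emph{Case 2: $t_A<t-(k+2)\ln T$.} Let $D$ be the sum of $d_u$ over weak bits. For $u\in A$ we have $d_uV_u^{-1/2}\le d_u^{1/2}\exp(t_u/2)$. For weak $u\notin A$ we have $d_u\le TV_u$, so $d_uV_u^{-1/2}\le(Td_u)^{1/2}$. Thus C3 gives, for every set $B$ of at least two weak bits,
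\[
I_B\prod_{u\in B}d_u\le\exp(-t/2)\prod_{u\in B}d_uV_u^{-1/2}\le\exp\Big(\frac{t_A-t}2\Big)T^{k/2}\prod_{u\in B}d_u^{1/2}\le\frac DT .
\]
Let $P''$ agree with $P'$ on weak bits and with $P$ on strong bits. The multilinear expansion of $G$ at $P$ and \eqref{eq:weak} give, for large $T_0$,
\[
|G(P'')-G(P)|\le\big(\exp(-\sigma T/2)+2^k/T\big)D\le w_*D/2 .
\]
Since $|\partial_uG(P'')|\le I_u+2D$, Lemma~\ref{lem:mix} applied at $P''$ gives
\[
|G(P')-G(P'')|\le\sum_{u\text{ strong}}w_ud_u+2\lambda kD\le\sum_{u\text{ strong}}w_ud_u+w_*D/2 .
\]
Add the last two bounds and use $w_*D\le\sum_{u\text{ weak}}w_ud_u$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:linear} for type (S)]
We must show that $T(1-\prod_uP_u)\le\sum_uT_u(1-P_u)$. Number the bits so that $P_1$ is smallest. For $u\ge2$ we have $I_u\ge P_1^k$, so C1 and $P_1\ln(1/P_1)\le1-P_1$ give
\[
P_1T\le T_u-(1-P_1)(T_u-2k).
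\]
Since $1-\prod_uP_u\le(1-P_1)+P_1\sum_{u\ge2}(1-P_u)$, it is enough to prove
\begin{equation}
T-T_1\le\sum_{u\ge2}(1-P_u)(T_u-2k).\label{eq:last}
\end{equation}
Let $B=\{1\}\cup\{u\ge2:P_u\le\frac12\}$. Using C1 if $|B|=1$, and C2 with C3 otherwise, we obtain
\[
T-T_1\le\sum_{u\in B\setminus\{1\}}(t_u+\ln k)+\sum_{u\notin B}2\ln(1/P_u).
\]
We compare this with \eqref{eq:last} term by term. For $u\notin B$,
\[
2\ln(1/P_u)\le4(1-P_u)\le(1-P_u)(T_u-2k).
\]
For $u\in B\setminus\{1\}$ we have $P_ut_u\le1$, so for large $T_0$,
\[
(1-P_u)(T_u-2k)\ge t_u-1+(T_0-2k)/2\ge t_u+\ln k .
\]
This proves \eqref{eq:last}.
\end{IEEEproof}

\end{document}
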